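# Sharpe Ratio Inference Is as Hard as Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature set can be valued by the Sharpe ratio that a portfolio rule would earn at the true expected returns. Available confidence intervals for this quantity need quickly mixing data, a covariance model, and forecasts that converge faster than $T^{-1/4}$. Which of these requirements are essential? We determine the order of the shortest valid interval when features are only assumed to be predetermined. For every star-shaped class of signals with two added linear features, and for any number of assets, its length is of exact order $T^{-1/2}+V_T$, where $V_T$ is the minimax average regret of online regression on the class. A new debiased estimator attains this length without stationarity, mixing, or a correct covariance model. When regret is small and the covariance input is consistent, at any rate, it is equivalent to the oracle debiased estimator. With constant conditional second moments, regret is replaced by the minimax forecasting risk, so that the $T^{-1/4}$ rate is necessary for each individual class. We also show that a Sharpe ratio that can be certified robustly can essentially be earned in real time.

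## 1 Introduction

An investor who knew expected returns would do better than one who has to learn them. Backtests such as those of Gu, Kelly, and Xiu (2020) measure what the second investor earns, whereas the economic value of the features is what the first would earn. Can this value be measured precisely when the signal is hard to learn?

Barendse and Cheng (2026), henceforth BC, give sufficient conditions. They construct orthogonal scores for the first two portfolio moments and obtain root-$T$ intervals for market-timing and smoothed long-short rules. Their data are independent or geometrically mixing, and their forecast error is $o(T^{-1/4})$. Their conditional covariance matrix is constant with bounded eigenvalues, although they note that it may vary if it is estimated accurately enough. In applications, valuation ratios are persistent and respond to past returns (Stambaugh, 1999), volatility moves, and returns share factors.

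In this paper, we allow all of these and characterize the attainable precision. Theorem 1 turns any online regression algorithm into a Sharpe-ratio estimator whose bias is of the order of the algorithm's regret. It does so by adding a feedback control to the score of BC. Theorem 2, our main result, shows that no procedure does better: the shortest valid interval has length of order $T^{-1/2}+V_T$. The two bounds match without logarithmic factors and without entropy, smoothness, or sparsity conditions. Theorem 3 converts any robust test of the oracle Sharpe ratio into a trading strategy.

Our analysis relates to work on the optimality of debiased machine learning (Chernozhukov et al., 2018). Balakrishnan, Kennedy, and Wasserman (2023), Jin and Syrgkanis (2025), Gu et al. (2026), and Gu (2026) study independent data. They prove optimality in the worst case over all nuisance structures compatible with given error budgets. For a particular class, higher-order corrections can do better (Robins et al., 2008). Our lower bound holds separately for each class. Costs of feedback in linear and kernel regression are established by Lattimore (2023), Lin et al. (2023), and Mikusheva and Sølvsten (2023).

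Our estimator combines the score of BC with sequential fitting, as in Luedtke and van der Laan (2016). The control plays the role that balancing weights play for independent data (Hirshberg and Wager, 2021). Its design draws on Blackwell (1956), on defensive forecasting (Vovk, Takemura, and Shafer, 2005), and on the reduction of multicalibration to online regression by Garg et al. (2024). The regret $V_T$ is studied by Rakhlin and Sridharan (2014).

Finally, our lower bounds use an idea from asset pricing under learning. When prices reflect Bayesian forecasts, returns can be predictable given the true parameters and unpredictable in real time (Lewellen and Shanken, 2002; Martin and Nagel, 2022). The new step is to place the outcomes of a hard online-learning problem in the *volatility* of returns.

Section 2 presents the model and results, and Section 3 concludes. All proofs are in the Supplement.

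We use the following notation. For $a,b\in\mathbb R^N$, let $\langle a,b\rangle=a'b/N$ and $\|a\|_N^2=\langle a,a\rangle$. A bar denotes an average over $t=1,\dots,T$, with $T\ge2$. Positive constants $c,C$ depend only on the constants $C_\omega$ and $v$ introduced below. In particular, they do not depend on $N$, $T$, or the signal class.

## 2 Theory

### 2.1 The return model

Before the excess return $R_{it}$ is realized, we observe features $Z_{it}=(X_{it},U_{it})\in\mathcal X\times[-1,1]^2$. To avoid measurability questions, $\mathcal X$ is countable, for example a set of rational vectors. Dropping the index $i$ stacks the $N$ assets. Let $\mathcal G_t=\sigma(Z_{\le t},R_{<t})$.

Let $\mathcal F$ be any nonempty class of functions $\mathcal X\to[-1,1]$ that is star-shaped: $\kappa f\in\mathcal F$ for all $f\in\mathcal F$ and $\kappa\in[0,1]$. We assume that its members vanish at a point $x_0$, which can always be adjoined to $\mathcal X$. The signal class is
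$$\mathcal M=\{(x,u)\mapsto f(x)+b'u:\ f\in\mathcal F,\ b\in[-1,1]^2\}.$$
One may think of the linear features as a group indicator and a valuation ratio.

**Assumption 1 (Predetermined features).** $R_t\in[-1,1]^N$, and for some $\mu\in\mathcal M$, $\mathbb E[R_{it}\mid\mathcal G_t]=\mu(Z_{it})$ for all $i,t$.

Write $\mu_t=\mathbb E[R_t\mid\mathcal G_t]$ and $\Omega_t=\mathbb E[R_tR_t'\mid\mathcal G_t]$. The dynamics of $Z_t$ and $\Omega_t$ are unrestricted. We condition on the whole past, whereas BC condition on current features. The two mean restrictions agree for independent dates.

### 2.2 Signal-based portfolios and their Sharpe ratios

A known measurable rule $\omega(z,m)\in\mathbb R^N$ maps features and a signal vector to weights. Let $J=\partial\omega/\partial m'$.

**Assumption 2 (Smooth portfolio weights).** The rule is twice continuously differentiable in $m$. For some $C_\omega\ge1$, all $z$, and all $m,r\in[-1,1]^N$, each of
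$$\|\omega\|_\infty,\qquad\|J'r\|_\infty,\qquad\|J\|_{\rm op},\qquad\|\nabla_m^2(\omega'r)\|_{\rm op}$$
is at most $C_\omega/N$.

The next assumption is used only for lower bounds. It excludes rules that ignore the signal.

**Assumption 3 (Responsive rule).** For some set $\mathcal A$ of assets with indicator vector $1_{\mathcal A}$, the function $w(m)=1_{\mathcal A}'\omega(z,m1_{\mathcal A})$ of the scalar $m$ does not depend on $z$. Moreover, $w(0)=0$ and $w'(0)\ge1/C_\omega$.

Section S1.2 verifies both assumptions for the two rules of BC. The target is
$$\mathrm{SR}_T=\frac{\theta_1}{\sqrt{\theta_2-\theta_1^2}},\qquad \theta_k=\frac1T\sum_{t=1}^T\mathbb E\big[\{\omega(Z_t,\mu_t)'R_t\}^k\mid\mathcal G_t\big].$$
This is the oracle Sharpe ratio over the sample period, which remains meaningful without stationarity. Under stationarity, $\mathbb E\theta$ is the population moment vector of BC.

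**Assumption 4 (Nondegenerate variance).** $\theta_2-\theta_1^2\ge v>0$ almost surely.

### 2.3 Motivating example: changing volatility biases the orthogonal score

Take one asset and the market-timing rule $\omega(m)=m$. Given a forecast $\hat\mu_t$ and a working second moment $\hat\Omega$, the second-moment score of BC is $\hat\mu_t^2R_t^2+2\hat\mu_t\hat\Omega(R_t-\hat\mu_t)$. Let $s_t=\pm1$ be an observed regime, and suppose that
$$\mu_t=a,\qquad\hat\mu_t=a+\delta s_t,\qquad\Omega_t=\tfrac12+\tfrac14s_t,\qquad\hat\Omega=\tfrac12.$$
The conditional bias of the score is $a\delta/2+\delta^2(\Omega_t-1)$. It is of first order, because forecast errors move with volatility. We now remove this term without modeling volatility.

### 2.4 The controlled Sharpe-ratio estimator

An *online learner* maps current features, past features, and past outcomes measurably to a forecast $\hat o_t\in\mathbb R^N$. It has *regret $\rho\ge0$ against $\mu$* if
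$$\frac1T\sum_{t=1}^T\big\{\|o_t-\hat o_t\|_N^2-\|o_t-\mu(z_t)\|_N^2\big\}\le\rho\tag{1}$$
for every sequence of features $z_t$ and outcomes $o_t\in[-2,2]^N$. Here $\mu$ is applied asset by asset.

We run three copies of the learner. The first receives the outcomes $R_t$, and $\hat\mu_t$ is its forecast clipped to $[-1,1]^N$. Let $\omega_t$ and $J_t$ be evaluated at $(Z_t,\hat\mu_t)$. Let $\hat\Omega_t$ be any symmetric $\mathcal G_t$-measurable matrix with entries in $[-1,1]$. Even $\hat\Omega_t=0$ is allowed.

The other two copies are labeled $+$ and $-$. Put $K=8C_\omega^2$ and $S_0^\pm=0$. At date $t$, proceed as follows.

1. Write the forecasts of these two copies as $\hat\mu_t+d_t^+$ and $\hat\mu_t+d_t^-$.
2. Define the control $\nu_t$ by clipping each coordinate of $\sqrt T(S_{t-1}^+d_t^++S_{t-1}^-d_t^-)$ to $[-\frac12,\frac12]$.
3. After observing $R_t$, compute
$$\zeta_t=\frac{2N}{K}J_t'(R_tR_t'-\hat\Omega_t)\omega_t,\qquad q_t=\zeta_t-\nu_t,\qquad S_t^\pm=S_{t-1}^\pm+\langle q_t,d_t^\pm\rangle .$$
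4. Give copy $\pm$ the outcome $\hat\mu_t\pm q_t$.

Assumption 2 gives $\|\zeta_t\|_\infty\le1/2$, so these outcomes lie in $[-2,2]^N$. The scores are
$$\begin{aligned}
\psi_{1t}&=\omega_t'R_t+\hat\mu_t'J_t(R_t-\hat\mu_t),\\
\psi_{2t}&=(\omega_t'R_t)^2+2\omega_t'\hat\Omega_tJ_t(R_t-\hat\mu_t)+K\langle\nu_t,R_t-\hat\mu_t\rangle ,
\end{aligned}$$
and we set
$$\hat\theta=\bar\psi,\qquad \widehat{\mathrm{SR}}_T=\hat\theta_1\big/\sqrt{\max(\hat\theta_2-\hat\theta_1^2,v)}.$$

With $\nu_t=0$, these are the scores of BC. The two auxiliary learners search for signal errors that are correlated with the part of volatility that $\hat\Omega_t$ misses. The control offsets whatever they find.

### 2.5 Valid confidence intervals and efficiency

Let $\psi_t^*$ be the infeasible score that uses $\hat\mu_t=\mu_t$, $\hat\Omega_t=\Omega_t$, and $\nu_t=0$. Define
$$\delta_\Omega^2=\frac1{TN^2}\sum_{t=1}^T\mathbb E\|\hat\Omega_t-\Omega_t\|_{\rm op}^2 .$$

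**Theorem 1 (From regret to inference).** *Suppose Assumptions 1, 2, and 4 hold, where $\mu$ may be any measurable function, and the learner has regret $\rho$ against $\mu$.*

*(a) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|\widehat{\mathrm{SR}}_T-\mathrm{SR}_T|\le C\Big\{\rho+\sqrt{\log(2/\alpha)/T}\Big\}.$$

*(b) If $\sqrt T\rho\to0$, then $\hat\theta-\theta=\bar\xi+o_P(T^{-1/2})$ for uniformly bounded martingale differences $\xi_t$.*

*(c) If in addition $\delta_\Omega\to0$, then $\hat\theta=\bar\psi^*+o_P(T^{-1/2})$.*

Parts (a) and (b) hold however wrong the covariance input is. Only regret against the true signal enters, so the estimator inherits any adaptivity of the learner. Under the assumptions of BC with independent dates, $\psi_t^*-\mathbb E\theta$ is their efficient influence function. Part (c) then gives efficient estimation of their population target, using the full sample and with no rate condition on the covariance input.

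### 2.6 The shortest valid confidence interval

Consider forecasting a single sequence $y_t\in\{-1,1\}$ by $\hat y_t=\hat y_t(x_{\le t},y_{<t})\in[-1,1]$. The *minimax regret* and the *minimax forecasting risk* of $\mathcal F$ are
$$V_T=\inf_{\hat y}\ \sup_{f\in\mathcal F}\ \sup_{(x_t,y_t)_{t\le T}}\frac1T\sum_t\big\{(y_t-\hat y_t)^2-(y_t-f(x_t))^2\big\},$$
$$L_T=\inf_{\hat y}\ \sup_{f\in\mathcal F}\ \sup_{Q}\ \frac1T\sum_t\mathbb E_Q\{\hat y_t-f(X_t)\}^2 .$$
The last supremum is over all laws with $\mathbb E_Q[Y_t\mid X_{\le t},Y_{<t}]=f(X_t)$. We have $0\le L_T\le V_T\le1$. Neither quantity involves portfolios.

Let $\mathcal P$ contain all laws satisfying Assumptions 1 and 4. Let $\mathcal P_0\subset\mathcal P$ contain those for which $\Omega_t$ equals one nonrandom matrix at all dates. For a set of laws $\mathcal P'$, the half-length of the shortest valid fixed-length interval is
$$H_T(\mathcal P')=\inf\Big\{h:\ \text{some estimator }\hat S\text{ has }\inf_{P\in\mathcal P'}P(|\hat S-\mathrm{SR}_T|\le h)\ge0.95\Big\}.$$

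**Theorem 2 (Sharpe-ratio inference and online learning).** *Suppose Assumptions 2 and 3 hold and $0<v\le v_0$, where $v_0>0$ depends only on $C_\omega$. For every $\mathcal F$, $N$, and $T$,*
$$c\,(T^{-1/2}+V_T)\le H_T(\mathcal P)\le C\,(T^{-1/2}+V_T),\tag{2}$$
$$c\,(T^{-1/2}+L_T)\le H_T(\mathcal P_0)\le C\,(T^{-1/2}+L_T).\tag{3}$$
*The upper bound in (3) also holds when the conditional covariance $\Omega_t-\mu_t\mu_t'$ is constant, as in BC.*

Root-$T$ intervals therefore exist if and only if cumulative regret $O(\sqrt T)$ is attainable. With constant second moments, they exist if and only if the signal can be forecast with root-mean-square error $O(T^{-1/4})$. No higher-order correction or resampling scheme can weaken these conditions. The bounds do not involve $N$, so pooling gives no worst-case gain when returns may share a factor.

The lower bound in (2) compares two economies that generate exactly the same data. In the first, expected returns are constant. In the second, they depend on an unknown $f$, net of a valuation ratio equal to the market's forecast of $f$. Volatility follows an outcome sequence that $f$ fits better than the market can in real time. The oracle's positions then covary with volatility, which moves its Sharpe ratio by an amount of order at least $V_T$.

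### 2.7 Example: linear, smooth, and tree-based signals

Table 1 lists orders of magnitude, up to logarithmic factors.

**Table 1.** Regret, forecasting risk, and root-$T$ inference.

| Class $\mathcal F$ | $V_T$ | $L_T$ | Root-$T$ intervals |
|---|---|---|---|
| Linear, $p\le T$ bounded coefficients, $\Vert x\Vert_1\le1$ | $p/T$ | $p/T$ | up to $p\approx\sqrt T$ |
| Hölder-$\beta$ ball in $d$ dimensions, $\beta>d/2$ | $T^{-2\beta/(2\beta+d)}$ | $T^{-2\beta/(2\beta+d)}$ | yes |
| The same, $\beta<d/2$ | $T^{-\beta/d}$ | $T^{-2\beta/(2\beta+d)}$ | no |
| Trees with one split | $1$ | $1$ | no |

These rates are known. The upper bounds on $V_T$ follow from Rakhlin and Sridharan (2014). Those on $L_T$ follow from exponential weights on a net, and the matching lower bounds already hold for independent data (Tsybakov, 2009). The lower bound $T^{-\beta/d}$ follows by fitting $T$ random signs with disjoint bumps. For trees, features that bisect the range of the unknown split point produce independent fair signs.

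The third row shows that unknown volatility can have a polynomial cost. The last row shows that uniform consistency can fail for a class that is easy to learn from independent data.

### 2.8 Certified Sharpe ratios can be earned

Our last result applies to an arbitrary family of alternatives and to any bounded measurable rule, including exact decile sorts. Let $\chi(s)=s^2/(1+s^2)$ with $\chi(\infty)=1$, and set $\mathrm{SR}_T=0$ if $\theta_2=0$.

Let $\mathcal Q$ be a family of laws of $(X_t,R_t)_{t\le T}$ on a common countable set, with $R_t\in[-1,1]^N$. Suppose that, for some $\epsilon>0$, $\mathbb E_Q[R_tR_t'\mid X_{\le t},R_{<t}]\succeq\epsilon I$ for all $Q$ and $t$.

**Theorem 3 (From tests to strategies).** *Let $s>0$ and $\alpha+\gamma<1$. Suppose a test based on $(Z_t,R_t)_{t\le T}$ has two properties.*

1. *Validity: $P(\text{reject and }\mathrm{SR}_T<s)\le\alpha$ whenever Assumption 1 holds with $\mu(x,u)=u_2$.*
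2. *Robust power: under each $Q\in\mathcal Q$, it rejects with probability at least $1-\gamma$, whichever function of $(X_{\le t},R_{<t})$ is used as $U_t$.*

*Then there is one trading strategy, with date-$t$ weights depending only on $(X_{\le t},R_{<t})$, that satisfies the following under every $Q\in\mathcal Q$. Its return at a uniformly drawn date has a Sharpe ratio $s_Q>0$ with*
$$\chi(s_Q)\ge(1-\alpha-\gamma)\,\chi(s).$$

This is a quantitative form of the link between tests and bets (Shafer and Vovk, 2019). Chen, Kelly, and Malamud (2025) obtain lower confidence bounds on predictability that far exceed realized out-of-sample performance. They assume that errors are independent of the entire feature path. Theorem 3 shows that certifying more than any strategy can earn requires some restriction on feedback, either for validity or for power.

## 3 Conclusion

With predetermined features, the precision with which a feature set can be valued is governed by the regret of learning its signal in real time. Mixing and covariance models are not needed to attain this precision, and no method can improve on its order.

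The results have limits. Returns are bounded, and the constants are not optimized. The lower bounds are worst-case statements that use a common factor and a linear feature responding to the past. They need not hold for independent dates. Under the constant covariance of BC, we have proved only the upper bound.

## References

Balakrishnan, S., E. Kennedy, and L. Wasserman (2023): "The fundamental limits of structure-agnostic functional estimation," arXiv:2305.04116.

Barendse, S., and M. Cheng (2026): "Sharpe ratio inference after machine learning," arXiv:2611.29747.

Blackwell, D. (1956): "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, 6.

Cesa-Bianchi, N., and G. Lugosi (2006): *Prediction, Learning, and Games*, Cambridge University Press.

Chen, Z., B. Kelly, and S. Malamud (2025): "Limits to (machine) learning," arXiv:2512.12735.

Chernozhukov, V., et al. (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21.

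Fan, K. (1953): "Minimax theorems," *Proceedings of the National Academy of Sciences*, 39.

Ferson, W., and A. Siegel (2001): "The efficient use of conditioning information in portfolios," *Journal of Finance*, 56.

Garg, S., C. Jung, O. Reingold, and A. Roth (2024): "Oracle efficient online multicalibration and omniprediction," *SODA*.

Gu, S., B. Kelly, and D. Xiu (2020): "Empirical asset pricing via machine learning," *Review of Financial Studies*, 33.

Gu, Y. (2026): "Optimal use of a black-box learner in semiparametric estimation," arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally taming biases in black-box models for efficient semiparametric estimation," arXiv:2606.06368.

Hirshberg, D., and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49.

Jin, J., and V. Syrgkanis (2025): "Sharp structure-agnostic lower bounds for general linear functional estimation," arXiv:2512.17341.

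Lattimore, T. (2023): "A lower bound for linear and kernel regression with adaptive covariates," *COLT*.

Lewellen, J., and J. Shanken (2002): "Learning, asset-pricing tests, and market efficiency," *Journal of Finance*, 57.

Lin, L., M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang (2023): "Statistical limits of adaptive linear models: Low-dimensional estimation and inference," arXiv:2310.00532.

Luedtke, A., and M. van der Laan (2016): "Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy," *Annals of Statistics*, 44.

Martin, I., and S. Nagel (2022): "Market efficiency in the age of big data," *Journal of Financial Economics*, 145.

Mikusheva, A., and M. Sølvsten (2023): "Linear regression with weak exogeneity," arXiv:2308.08958.

Rakhlin, A., and K. Sridharan (2014): "Online nonparametric regression," *COLT*.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2.

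Shafer, G., and V. Vovk (2019): *Game-Theoretic Foundations for Probability and Finance*, Wiley.

Stambaugh, R. (1999): "Predictive regressions," *Journal of Financial Economics*, 54.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*, Springer.

Vovk, V., A. Takemura, and G. Shafer (2005): "Defensive forecasting," *AISTATS*.

---

# Supplementary Appendix

## S1 Technical details

### S1.1 Two standard results

**(E) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Consider $n$ experts with forecasts in $[-6,6]^N$, outcomes in $[-2,2]^N$, and loss $\|\cdot\|_N^2$. This loss is $1/128$-exp-concave. On every sequence, the exponentially weighted average therefore has cumulative loss at most that of the best expert plus $128\log n$.

**(M) Minimax theorem** (Fan, 1953). Let $\{\Phi_j\}$ be continuous convex functions on a compact convex subset of a product of real lines. Then
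$$\min_a\sup_j\Phi_j(a)=\sup_\pi\min_a\sum_j\pi_j\Phi_j(a),$$
where $\pi$ ranges over finitely supported probabilities.

We apply (M) to bounded strategies on a countable set of histories, with the product topology. Expected losses are then continuous by bounded convergence. By compactness and lower semicontinuity, the infima defining $V_T$ and $L_T$ are attained.

### S1.2 Verification for the market-timing and long-short rules

The market-timing rule is $\omega=\mathbf a\mathbf a'm$, with index weights $0\le\mathbf a_i\le C/N$ that sum to one. Assumption 2 is immediate. Taking $\mathcal A$ to be all assets gives $w(m)=m$.

The smoothed long-short rule is $\omega=(10/N)(p^+-p^-)$. Here $p_i^\pm$ is the logistic function of $\pm(m_i-c_\pm)/\tau$, with $\tau>0$ fixed. For $N$ a multiple of ten, the cutoffs $c_\pm$ make each of $p^\pm$ sum to $N/10$.

Consider $p=p^+$; the other branch is symmetric. Put $g_i=p_i(1-p_i)/\tau\le1/(4\tau)$, and let a tilde denote the $g$-weighted average over assets. The derivatives in direction $e$ satisfy
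$$\dot p_i=g_i(e_i-\tilde e),\qquad r'\ddot p=\frac1\tau\sum_ig_i(1-2p_i)(e_i-\tilde e)^2(r_i-\tilde r).$$
The Jacobian is symmetric, and $\sum_ig_i(e_i-\tilde e)^2\le\|e\|_2^2/(4\tau)$. Assumption 2 follows. If $\mathcal A$ contains half of the assets, then $w(0)=0$ and $w'(0)=0.45/\tau$.

## S2 Proofs

### S2.1 Theorem 1

Write
$$e_t=\mu_t-\hat\mu_t,\qquad\varepsilon_t=R_t-\mu_t,\qquad\ell=\frac1T\sum_t\|e_t\|_N^2,\qquad\phi_{kt}(m)=\{\omega(Z_t,m)'R_t\}^k .$$

*Step 1 (Expansion).* By Assumption 2, the Hessians of $\phi_{1t}$ and $\phi_{2t}$ have operator norm at most $C/N$. Expanding around $\hat\mu_t$ and using $R_t-\hat\mu_t=\varepsilon_t+e_t$ gives
$$\begin{aligned}
\psi_{1t}&=\phi_{1t}(\mu_t)+\hat\mu_t'J_t\varepsilon_t-\varepsilon_t'J_te_t+O(\|e_t\|_N^2),\\
\psi_{2t}&=\phi_{2t}(\mu_t)+2\omega_t'\hat\Omega_tJ_t\varepsilon_t+K\langle\nu_t,\varepsilon_t\rangle-K\langle q_t,e_t\rangle+O(\|e_t\|_N^2).
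\end{aligned}$$
Let $\xi_{kt}$ be the sum of the first three terms in line $k$, minus $\mathbb E[\phi_{kt}(\mu_t)\mid\mathcal G_t]$. Since $\nu_t$ is $\mathcal G_t$-measurable, the $\xi_t$ are bounded martingale differences. With $A=\sum_t\langle q_t,e_t\rangle$,
$$\|\hat\theta-\theta-\bar\xi\|_2\le C(\ell+|A|/T).\tag{S.1}$$

*Step 2 (Effect of the control).* Let $S_t=(S_t^+,S_t^-)$ and $\Delta=\sum_t(\|d_t^+\|_N^2+\|d_t^-\|_N^2)$. The vector $\nu_t$ is the projection of $\tilde\nu_t=\sqrt T(S_{t-1}^+d_t^++S_{t-1}^-d_t^-)$ onto a cube that contains $\zeta_t$. Hence $\langle q_t,\tilde\nu_t-\nu_t\rangle\le0$. Since $\|q_t\|_N\le1$,
$$\|S_t\|_2^2\le\|S_{t-1}\|_2^2+2T^{-1/2}\langle q_t,\nu_t\rangle+\|d_t^+\|_N^2+\|d_t^-\|_N^2 .$$
Summing over $t$,
$$\|S_T\|_2^2\le2T^{-1/2}\sum_t\langle\zeta_t-\nu_t,\nu_t\rangle+\Delta.\tag{S.2}$$
Each inner product is at most $1/16$, so $\|S_T\|_2\le T^{1/4}+\sqrt\Delta$.

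*Step 3 (Regret bounds the bias).* Apply (1) to the outcomes $\hat\mu_t\pm q_t$ and expand the squares:
$$\sum_t\|d_t^\pm\|_N^2\mp2S_T^\pm\pm2A\le T(\rho+\ell).\tag{S.3}$$
Adding the two inequalities and using Step 2,
$$\Delta\le2T(\rho+\ell)+2\sqrt2\,\|S_T\|_2\le2T(\rho+\ell)+3T^{1/4}+\Delta/2+4 .$$
Taken separately, they give $2|A|\le T(\rho+\ell)+2\|S_T\|_2$. Hence, on every path,
$$\Delta+|A|\le C\{T(\rho+\ell)+T^{1/4}\}.\tag{S.4}$$

*Step 4 (Parts (a) and (b)).* Clipping does not increase the loss of the first copy. Thus (1) gives
$$\ell\le\rho-\frac2T\sum_t\langle\varepsilon_t,e_t\rangle,$$
and in particular $\mathbb E\ell\le\rho$. Part (b) follows from (S.1) and (S.4). The same bounds show that $\|\hat\theta-\theta\|_2$ is at most $C(\rho+T^{-3/4})$ plus a constant times the absolute values of three averages of bounded martingale differences. The map defining $\widehat{\mathrm{SR}}_T$ is Lipschitz on bounded sets and equals $\mathrm{SR}_T$ at $\theta$. The Azuma–Hoeffding inequality gives (a).

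*Step 5 (Part (c)).* Assumption 2 implies
$$\|\mathbb E[\zeta_t\mid\mathcal G_t]\|_N\le\|\hat\Omega_t-\Omega_t\|_{\rm op}/N.\tag{S.5}$$
Take expectations in (S.2), drop its left side, and use $2\langle a,\nu\rangle\le\|a\|_N^2+\|\nu\|_N^2$. With (S.4) and (S.5), this yields
$$\frac1T\sum_t\mathbb E\|\nu_t\|_N^2\le\delta_\Omega^2+T^{-1/2}\,\mathbb E\Delta\le\delta_\Omega^2+C(\sqrt T\rho+T^{-1/4})\to0 .$$
Let $\xi_t^*=\psi_t^*-\mathbb E[\psi_t^*\mid\mathcal G_t]$, so that $\bar\psi^*=\theta+\bar\xi^*$. By Assumption 2, $\omega$ and $J'r$ are $(C_\omega/N)$-Lipschitz in $m$ in the Euclidean norm, for $\|r\|_\infty\le1$. Also $\|\Omega_t\|_{\rm op}\le N$. Replacing one factor at a time gives
$$\|\xi_t-\xi_t^*\|_2\le C\big(\|e_t\|_N+\|\nu_t\|_N+\|\hat\Omega_t-\Omega_t\|_{\rm op}/N\big).$$
The $\xi_t-\xi_t^*$ are martingale differences, so $T\,\mathbb E\|\bar\xi-\bar\xi^*\|_2^2\to0$. Together with (b), this proves (c). ∎

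### S2.2 Theorem 2: upper bounds

The upper bound in (2) follows from Theorem 1(a) and Lemma S1(i).

For (3), use the forecasts of Lemma S1(ii) and set $\nu_t=0$. The expansion (S.1) still holds, now with $q_t=\zeta_t$. Split $\zeta_t$ into its conditional mean and a martingale difference. By (S.5),
$$\mathbb E|A|/T\le CT^{-1/2}+\delta_\Omega(\mathbb E\ell)^{1/2}.$$

If $\Omega_t$ is constant, let $\hat\Omega_t$ be the average of $R_sR_s'$ over $s<t$, with $\hat\Omega_1=0$. For $t\ge2$, each entry has mean squared error at most $1/(t-1)$. Bounding the operator norm by the Frobenius norm gives $\delta_\Omega^2\le C\log T/T$.

If the covariance is constant, average $R_sR_s'-\hat\mu_s\hat\mu_s'$ instead, add $\hat\mu_t\hat\mu_t'$, and clip the entries to $[-1,1]$. We have $\|\hat\mu_s\hat\mu_s'-\mu_s\mu_s'\|_F\le2N\|e_s\|_N$. Hardy's inequality, $\sum_t(t^{-1}\sum_{s\le t}a_s)^2\le4\sum_ta_t^2$, then gives $\delta_\Omega^2\le C(\log T/T+\mathbb E\ell)$.

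In both cases $\mathbb E\|\hat\theta-\theta\|_2\le C(T^{-1/2}+L_T)$. Markov's inequality completes the proof. ∎

### S2.3 Theorem 2: lower bounds

Constants in this proof depend only on $C_\omega$. We write $F\approx G$ if $\mathbb E|F-G|\le CT^{-1/2}$. This holds whenever $F-G$ is an average of bounded martingale differences, in any filtration.

*Step 1 (Reduction to one return series).* Let $c_0=w'(0)$ and $a=1/(20C_\omega^2)$. Assumption 2 gives $|w'|,|w''|\le C_\omega$, so
$$0.9\,c_0\le w'\le1.1\,c_0\quad\text{on }[0,2a].\tag{S.6}$$
Give every asset in $\mathcal A$ the same features $(X_t,(1,u_t))$ and the same return $R_t$. From now on, $R_t$ and its conditional mean $\mu_t$ are scalars. Give the other assets the features $(x_0,(0,0))$ and return zero. The oracle portfolio return is then $w(\mu_t)R_t$.

All laws below have $\mu_t\in[a/2,3a/2]$ and $\mathbb E[R_t^2\mid\mathcal G_t]\ge1/4$. By Jensen's inequality,
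$$\theta_2-\theta_1^2\ge\frac1T\sum_tw(\mu_t)^2\operatorname{Var}(R_t\mid\mathcal G_t)\ge\frac{a^2}{25C_\omega^2}=:v_0 .$$
So Assumption 4 holds. Moreover, $\mathrm{SR}_T\ge\theta_1/\sqrt{\theta_2}\ge c$.

*Step 2 (The parametric term).* Suppose an estimator is valid with half-length $h$. Take constant features and independent returns $\pm1$, with mean $a$ or $a+a/(2\sqrt T)$. Both laws lie in $\mathcal P_0$. By Pinsker's inequality, their total variation distance is below $0.1$. Their Sharpe ratios differ by at least $a/(2\sqrt T)$. Hence $h\ge a/(4\sqrt T)$.

It now suffices to prove $h\ge cV_T-CT^{-1/2}$ for $\mathcal P$, and $h\ge cL_T-CT^{-1/2}$ for $\mathcal P_0$.

In each case, we construct the data jointly with a label taking finitely many values. The marginal law of the data will belong to the model, with targets $\theta^0,\mathrm{SR}^0$. So will each conditional law given the label, with targets $\theta^1,\mathrm{SR}^1$. The estimator must cover both targets, so
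$$P(|\mathrm{SR}^1-\mathrm{SR}^0|\le2h)\ge0.9.\tag{S.7}$$

*Step 3 (Two economies for $\mathcal P$).* Take $x_t$, $m_t$, and $f^y$ from Lemma S2. Draw signs $Y_t$ with $\mathbb E[Y_t\mid Y_{<t}]=m_t(Y_{<t})$. Set $X_t=x_t(Y_{<t})$ and $Y=(Y_1,\dots,Y_T)$. The label is $f=f^Y$.

Let $\kappa\in(0,a]$ be a constant chosen in Step 5. Given $Y$, draw further signs $B_t$ recursively by
$$u_t=\mathbb E[f(X_t)\mid Y_{<t},B_{<t}],\qquad D_t=f(X_t)-u_t,\qquad\mathbb E[B_t\mid Y,B_{<t}]=\kappa D_t .$$
Given $(Y,B)$, draw independent returns $R_t\in\{-1,0,1\}$ with
$$\mathbb E[R_t\mid Y,B]=a+B_t/8,\qquad\mathbb E[R_t^2\mid Y,B]=1/2+Y_t/4 .$$
Such laws exist because $a+1/8\le1/4$.

The past returns $R_{<t}$ are conditionally independent of $(Y,B)$ given $(Y_{<t},B_{<t})$. Also $\mathcal G_t\subset\sigma(Y_{<t},B_{<t},R_{<t})$. The tower property therefore gives
$$\mathbb E[R_t\mid f,\mathcal G_t]=a+\frac\kappa8\{f(X_t)-u_t\}=:\mu_t,\qquad\mathbb E[R_t\mid\mathcal G_t]=a .$$
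Both signals belong to $\mathcal M$, since $\mathcal F$ is star-shaped. Thus (S.7) applies.

*Step 4 (The hidden signal covaries with volatility).* The market forecast $u_t$ uses the signs $B_{<t}$, which reveal something about future values of $Y$. We show that they reveal too little to eliminate the regret.

Let $P^*$ be the law under which $Y$ has the same distribution and the $B_t$ are independent fair signs, independent of $Y$. The likelihood ratio of $(Y,B)$ is
$$\Lambda=\frac{dP}{dP^*}=\prod_t(1+\kappa D_tB_t)>0 .$$
Define
$$\Gamma=\sum_t\{(Y_t-u_t)^2-(Y_t-m_t)^2\}=\sum_t\{(m_t-u_t)^2+2(Y_t-m_t)(m_t-u_t)\}.$$
Under $P^*$, $Y_t$ has mean $m_t$ given $(Y_{<t},B_{<t})$. Hoeffding's lemma, applied date by date, gives
$$\mathbb E[e^{-\Gamma/2}/\Lambda]=\mathbb E^*e^{-\Gamma/2}\le1.$$
By Markov's inequality, with $P$-probability at least $0.99$,
$$\Gamma\ge-2\log\Lambda-10\ge-2\kappa T\,\overline{DB}-10 .$$
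Next, $(Y_t-u_t)^2-(Y_t-f(X_t))^2=2(Y_t-u_t)D_t-D_t^2$. On the same event, Lemma S2 therefore yields
$$2\,\overline{YD}\ge V_T+\overline{D^2}+2\,\overline{uD}-2\kappa\,\overline{DB}-12/T.\tag{S.8}$$

The variables $B_t-\kappa D_t$ have mean zero given $(Y,B_{<t})$. The variables $B_t$ have mean zero given $(Y_{<t},B_{<t})$. Using both filtrations,
$$\overline{DB}\approx\kappa\overline{D^2},\qquad\kappa\,\overline{uD}\approx\overline{uB}\approx0,\qquad\kappa\bar D\approx\bar B\approx0.\tag{S.9}$$
Multiply (S.8) by $\kappa$ and use $2\kappa^2\le1/2$. With probability at least $0.9$,
$$2\kappa\,\overline{YD}\ge\kappa V_T+\tfrac12\kappa\overline{D^2}-CT^{-1/2}.\tag{S.10}$$

*Step 5 (Separation of the Sharpe ratios).* Replace $\mathbb E[R_t^2\mid f,\mathcal G_t]$ first by $R_t^2$ and then by $\mathbb E[R_t^2\mid Y,B]$. This gives
$$\theta_2^1\approx\overline{w(\mu)^2R^2}\approx\overline{w(\mu)^2(1/2+Y/4)}.$$
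The same argument applies to $\theta_2^0$, with $a$ in place of $\mu_t$. Taylor expansion at $a$ and (S.9) give
$$\theta_2^1-\theta_2^0\approx\frac\kappa{16}w(a)w'(a)\,\overline{YD}+O(\kappa^2\overline{D^2}),\qquad\theta_1^1-\theta_1^0\approx O(\kappa^2\overline{D^2}),$$
with constants that do not depend on $\kappa$.

We have $\theta_2=\theta_1^2(1+\mathrm{SR}^{-2})$, and both Sharpe ratios are at least $c$. Hence
$$|\theta_2^1-\theta_2^0|\le C|\mathrm{SR}^1-\mathrm{SR}^0|+C|\theta_1^1-\theta_1^0|.$$
Combine these bounds with (S.10). With probability at least $1/2$,
$$C|\mathrm{SR}^1-\mathrm{SR}^0|\ge c\kappa V_T+(c\kappa-C\kappa^2)\overline{D^2}-CT^{-1/2}.$$
Choose the constant $\kappa$ so that $c\kappa\ge C\kappa^2$. This event intersects the event in (S.7), so $h\ge cV_T-CT^{-1/2}$. This proves (2).

*Step 6 (Two economies for $\mathcal P_0$).* If $TL_T<10(5+128\log T)$, then $L_T\le CT^{-1/2}$ and Step 2 suffices. Otherwise, take the label $\lambda$ and the variables $X_t,Y_t,u_t,D_t$ from Lemma S3. Put $\kappa=a/4$. Given all these variables, draw independent returns $R_t=\pm1$ with mean $a+\kappa(Y_t-u_t)$. As in Step 3,
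$$\mathbb E[R_t\mid\lambda,\mathcal G_t]=a+\kappa D_t=:\mu_t,\qquad\mathbb E[R_t\mid\mathcal G_t]=a .$$
Since $R_t^2=1$, all these laws lie in $\mathcal P_0$, and (S.7) applies. Also $\bar\mu\approx\bar R\approx a$.

Write $w_t=w(\mu_t)$, and let var and cov denote empirical moments over dates. Then
$$\theta_1^1=\bar w\bar\mu+\operatorname{cov}(w,\mu),\qquad\theta_2^1=\bar w^2+\operatorname{var}(w).$$
By (S.6),
$$\bar w\ge0.9c_0\bar\mu,\qquad\operatorname{cov}(w,\mu)\ge0.9c_0\operatorname{var}(\mu),\qquad\operatorname{var}(w)\le1.21c_0^2\operatorname{var}(\mu).$$
It follows that $(\theta_1^1)^2-\bar\mu^2\theta_2^1\ge0.41c_0^2\bar\mu^2\operatorname{var}(\mu)$. Since $\theta_2^1\le11c_0^2\bar\mu^2$,
$$\chi(\mathrm{SR}^1)=\frac{(\theta_1^1)^2}{\theta_2^1}\ge\bar\mu^2+\frac{\operatorname{var}(\mu)}{30}\approx a^2+\frac{\kappa^2}{30}\overline{D^2}.$$
On the other hand, $\chi(\mathrm{SR}^0)=a^2$, and $\chi$ is 1-Lipschitz. By Lemma S3, $|\mathrm{SR}^1-\mathrm{SR}^0|\ge cL_T-CT^{-1/2}$ with probability at least $1/2$. Together with (S.7), this proves (3). ∎

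### S2.4 Theorem 3

For strategies $\eta_t=\eta_t(X_{\le t},R_{<t})$ with $\|\eta_t\|_2\le\epsilon^{-1/2}$, define the concave criterion
$$\Phi_Q(\eta)=\frac1T\sum_t\mathbb E_Q\big[2\eta_t'R_t-(\eta_t'R_t)^2\big].$$

*Step 1 (Finite mixtures).* Let $P$ be a finite mixture of laws in $\mathcal Q$. Let $u_t$ and $\Omega_t\succeq\epsilon I$ be the first two moments of $R_t$ given $(X_{\le t},R_{<t})$ under $P$. Append the features $U_{it}=(1,u_{it})$. Then $P$ satisfies Assumption 1 with $\mu(x,u)=u_2$. The two properties of the test imply
$$P(\mathrm{SR}_T\ge s)\ge1-\alpha-\gamma.$$

Take the efficient weights $\eta_t=\Omega_t^{-1}u_t$ of Ferson and Siegel (2001). They are admissible, because $\epsilon\|\eta_t\|_2^2\le u_t'\Omega_t^{-1}u_t\le1$. The Cauchy–Schwarz inequality gives $\theta_1^2\le\theta_2\,\overline{u'\Omega^{-1}u}$. Hence
$$\Phi_P(\eta)=\mathbb E_P\,\overline{u'\Omega^{-1}u}\ge(1-\alpha-\gamma)\chi(s).$$

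*Step 2 (One strategy).* Apply (M) to $-\Phi_Q$. A single $\eta$ then satisfies this bound for every $Q\in\mathcal Q$. Let $r$ be its return at a uniformly drawn date. Since $2\mathbb E_Qr-\mathbb E_Qr^2>0$, the mean of $r$ is positive, and
$$\chi(s_Q)=\frac{(\mathbb E_Qr)^2}{\mathbb E_Qr^2}\ge2\mathbb E_Qr-\mathbb E_Qr^2\ge(1-\alpha-\gamma)\chi(s).\qquad∎$$

## S3 Intermediate lemmas

**Lemma S1 (Pooled learners).** *For every $N$, the following hold.*

*(i) Some online learner has regret at most $16V_T+C\log T/T$ against every $\mu\in\mathcal M$.*

*(ii) Some $\mathcal G_t$-measurable forecasts $\hat\mu_t\in[-1,1]^N$ satisfy $\mathbb E\ell\le16L_T+C\log T/T$ under every law obeying Assumption 1.*

**Proof.** Cover $[-1,1]^2$ to $\ell_1$-accuracy $T^{-2}$ by $O(T^4)$ grid points. Each grid point $b$ defines an expert. At each date, draw a uniform asset $I_t$ and a sign $Y_t$ with mean $(o_{I_tt}-b'U_{I_tt})/4$. Feed $(X_{I_tt},Y_t)$ to a minimax binary forecaster. The expert predicts $b'U_{it}+4\tilde y_{it}$ for asset $i$, where $\tilde y_{it}$ is the binary forecast at $X_{it}$, averaged over all past auxiliary draws. This is a deterministic function of the data. Aggregate the experts by (E), at cumulative cost $C\log T$.

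Fix $\mu=f+b_0'u$, and let $b$ be the grid point nearest to $b_0$.

(i) Use a forecaster attaining $V_T$, and fix the data sequence. For every realization of the draws, its average regret against $f/4\in\mathcal F$ is at most $V_T$. The difference $(y-\hat y)^2-(y-f/4)^2$ is affine in $y$ and convex in $\hat y$, and the current draw is independent of past draws. Averaging and rescaling show that expert $b$ has regret at most $16V_T$ against $f+b'u$. Replacing $b$ by $b_0$ in the comparator costs $O(T^{-2})$.

(ii) Use a forecaster attaining $L_T$, with $o_t=R_t$. Given $\mathcal G_t$, $I_t$, and past draws, the mean of $Y_t$ is within $T^{-2}$ of $f(X_{I_tt})/4$. Flipping $Y_t$ on an event of conditional probability at most $T^{-2}$ makes this mean exact. The probability of any flip is at most $1/T$. The binary forecaster thus has average risk at most $L_T+4/T$ for $f/4$. By Jensen's inequality, expert $b$ has average risk at most $16L_T+C/T$ for $\mu_t$. For any $\mathcal G_t$-measurable bounded forecast $m$,
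$$\mathbb E\|R_t-m\|_N^2-\mathbb E\|R_t-\mu_t\|_N^2=\mathbb E\|m-\mu_t\|_N^2 .$$
So (E) transfers the bound to the aggregate. Clipping can only improve it. ∎

**Lemma S2 (An equalizing tree).** *There are maps $x_t(y_{<t})\in\mathcal X$ and $m_t(y_{<t})\in[-1,1]$, and functions $f^y\in\mathcal F$, such that for every $y\in\{-1,1\}^T$,*
$$\sum_t\big\{(y_t-m_t)^2-(y_t-f^y(x_t))^2\big\}\ge TV_T-2 .$$

**Proof.** On histories $\mathsf h$, define $W_T=-\inf_f\sum_t(y_t-f(x_t))^2$ and
$$W_{t-1}(\mathsf h)=\sup_x\ \min_{m\in[-1,1]}\ \max_{y=\pm1}\big\{(y-m)^2+W_t(\mathsf h,x,y)\big\}.$$
Playing the minimizing $m$ guarantees cumulative regret at most $W_0$, so $W_0\ge TV_T$.

Changing one past sign changes $W_T$ by at most $4$. By backward induction, the same holds for every $W_t$. Hence
$$m=\{W_t(\mathsf h,x,1)-W_t(\mathsf h,x,-1)\}/4$$
lies in $[-1,1]$. This choice makes the two terms in the maximum equal.

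At each history, choose $x_t$ within $1/T$ of the supremum, and let $m_t$ be this equalizing value. For both signs $y_t$,
$$(y_t-m_t)^2+W_t\ge W_{t-1}-1/T.$$
Sum over $t$, and choose $f^y$ within $1$ of the infimum in $W_T$. ∎

**Lemma S3 (A least favorable mixture).** *Suppose $TL_T\ge10(5+128\log T)$. There are a label $\lambda$ with finitely many values, functions $f_\lambda\in\mathcal F$, and variables $(X_t,Y_t)\in\mathcal X\times\{-1,1\}$ with $\mathbb E[Y_t\mid\lambda,X_{\le t},Y_{<t}]=f_\lambda(X_t)$, such that*
$$u_t=\mathbb E[f_\lambda(X_t)\mid X_{\le t},Y_{<t}],\qquad D_t=f_\lambda(X_t)-u_t$$
*satisfy $P(\overline{D^2}\ge L_T/10)\ge0.8$.*

**Proof.** By (M), there is a finite mixture under which every forecaster has cumulative risk at least $TL_T-1$. Let $\lambda$ be its label. Let $\sigma$ be the first date $t$ with $\sum_{s\le t}D_s^2\ge TL_T/10$, and set $\sigma=\infty$ if there is none.

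For $s=1,\dots,T$, let expert $s$ predict $u_t$ through date $s$ and then start a fresh copy of a forecaster attaining $L_T$. By (E), the aggregate has, on every path, loss at most that of expert $\sigma\wedge T$ plus $128\log T$. The date-$t$ forecast of this randomly chosen expert is measurable with respect to $(\lambda,X_{\le t},Y_{<t})$. Its expected excess loss over $f_\lambda$ therefore equals its risk.

Its squared error through date $\sigma\wedge T$ is at most $TL_T/10+4$. Given $\lambda$ and the history through $\sigma$, the continuation is again a law with conditional mean $f_\lambda$. The remaining risk is thus at most $TL_T$ on $\{\sigma\le T\}$. Consequently,
$$TL_T-1\le TL_T/10+4+TL_T\,P(\sigma\le T)+128\log T,$$
which gives $P(\sigma\le T)\ge0.8$. ∎
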